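# The Compression Exponent of Contractive ReLU Implicit Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far a contractive implicit model can be compressed. Consider ReLU models with scalar output, inputs in $[-1,1]^p$, $\|A\|_\infty\le\kappa$ with $1/2\le\kappa<1$, and all other model matrices of max-row-sum norm at most one. We ask for root-mean-square error $\varepsilon$ under a given input distribution, and put no bound on the weights of the reduced model. In the worst case over models and distributions, the number of states, of input features, and of nonzero weights required is $\varepsilon^{-\Theta(\log(1/(1-\kappa)))}$ as $\varepsilon\to0$. The lower bound holds for reduced models with any activation, and excludes the sampling rate $\varepsilon^{-2}$ when $\kappa^2>16/17$. The upper bound does not depend on the order or the input dimension of the original model.

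**Key words.** Implicit models, model compression, feature selection, lower bounds, multilevel Monte Carlo.

## 1. Introduction

### 1.1. Compressing a prediction rule

El Ghaoui, Gu, Travacca, Askari and Tsai [1] study prediction rules defined by an equilibrium. With the ReLU activation and explicit bias terms, such a rule reads

$$\hat y(u)=Cx+Du+d,\qquad x=(Ax+Bu+\beta)_+ . \tag{1.1}$$

Here $u\in\mathbb R^p$ is the input, $x\in\mathbb R^n$ is the state, and $n$ is the order of the model. They train under the constraint $\|A\|_\infty\le\kappa<1$, which makes the rule well-posed, and they promote robustness by penalizing the same norm of $B$, $C$ and $D$. They also propose penalties that discard input features, states and weights [1, Section 5].

How much can these penalties, or any other method, achieve on a model that obeys the norm constraints? For $A=0$, random sampling of the weights gives a reduced model whose size is polynomial in $1/\varepsilon$ and independent of $n$ and $p$. For general $A$, a signal may cross about $1/(1-\kappa)$ activations before it fades, and sampling errors are distorted at each of them. We show that the size remains polynomial, and that the best exponent grows like the logarithm of this effective depth.

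### 1.2. Contributions and paper outline

Section 2 defines the problem and states the main result. Its proof has three parts.

- *Models that resist compression* (Section 3). We construct models for which every accurate predictor needs $\varepsilon^{-\alpha+o(1)}$ linear measurements of the input, where $\kappa^\alpha+(\kappa/4)^\alpha=1$. This limits feature selection, order reduction and pruning at once.
- *An iteration whose rate does not depend on $\kappa$* (Section 4.2). We halve the error bound on a ReLU equilibrium with a constant number of expectations over random walks. The fixed-point iteration may need on the order of $1/(1-\kappa)$ steps to do so.
- *Reduced models* (Section 4.3). Sampling this iteration gives a sparse ReLU model whose exponent matches the lower bound up to an absolute factor.

Section 5 reviews prior work. The proofs are in the appendices.

### 1.3. Notation

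We write $\|M\|_\infty=\max_i\sum_j|M_{ij}|$, $|M|$ for the entrywise absolute value, and $[H]=\{1,\dots,H\}$. The projection of a scalar on an interval $J$ is $\operatorname{proj}_J$. Logarithms are in base two, and

$$\eta:=1-\kappa .$$

A model is *feedforward* if $A$ is strictly triangular.

## 2. Size of a Reduced Model

### 2.1. Assumptions on the model

Let $\mathcal M_\kappa$ be the set of rules (1.1) with scalar output such that

$$\|A\|_\infty\le\kappa,\qquad \|B\|_\infty,\ \|C\|_\infty,\ \|D\|_\infty\le1 .$$

The dimensions $n,p$ and the biases $\beta,d$ are arbitrary. Given a probability distribution $\mu$ on $[-1,1]^p$, a function $F$ is an *$\varepsilon$-approximation* of $\hat y$ if $\int(F-\hat y)^2\,d\mu\le\varepsilon^2$. It may depend on both $\hat y$ and $\mu$.

### 2.2. Two measures of size

**Definition 2.1.** Let $R(\kappa,\varepsilon)$ be the least $r$ such that, for every $\hat y\in\mathcal M_\kappa$ and every $\mu$, there is an $\varepsilon$-approximation $u\mapsto F(Qu)$ with $Q\in\mathbb R^{r\times p}$ and $F$ measurable.

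Let $N(\kappa,\varepsilon)$ be the least $N$ such that there is always an $\varepsilon$-approximation by a feedforward ReLU model with at most $N$ states and at most $N$ nonzero weights, of any magnitude.

The number of input features that must be kept lies between $R$ and $N$. A well-posed model $(A',B',C',D')$ of order $n'$ sees its input only through $(B'u,D'u)$, whatever its activation. So the order that must be kept lies between $R-1$ and $N$.

### 2.3. Main result

Let $\alpha=\alpha(\kappa)>0$ be the solution of

$$\kappa^{\alpha}+(\kappa/4)^{\alpha}=1 . \tag{2.1}$$

**Theorem 2.2 (Compression exponent, ReLU activation).** *There is an absolute constant $K$ such that the following holds for every $\kappa\in[1/2,1)$.*

*(a) For some $c_\kappa>0$ and all sufficiently small $\varepsilon$,*

$$R(\kappa,\varepsilon)\ge \frac{c_\kappa\,\varepsilon^{-\alpha}}{(\log(1/\varepsilon))^{3\alpha+2}},\qquad\text{and}\qquad \alpha\ge\tfrac14\log\tfrac1\eta .$$

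*(b) For all $\varepsilon\le1/2$,*

$$N(\kappa,\varepsilon)\le(\eta\varepsilon)^{-K\log(1/\eta)} .$$

*Proof.* See Appendix C for (a) and Appendix E for (b).

**Remark 2.3.** By (2.1), $\alpha>2$ exactly when $\kappa^2>16/17$, and $\alpha=(\frac12+o(1))\log(1/\eta)$ as $\kappa\to1$. Our constant $K$ is very large, so part (b) identifies a growth rate and is not a practical algorithm.

**Remark 2.4.** The sensitivity matrix $S=|C|(I-|A|)^{-1}|B|+|D|$ of [1] satisfies $\|S\|_\infty\le1+1/\eta$ on $\mathcal M_\kappa$. Since $\alpha$ is unbounded, no polynomial in $\|S\|_\infty/\varepsilon$ bounds the reduced size of all contractive ReLU models.

## 3. Models that Resist Compression

### 3.1. Scaling a feedforward model

The *depth* of a feedforward model is the largest number of states on a path. Its *gain* is $\|S\|_\infty$, which is the sum over input-output paths of the products of the absolute weights. The next lemma is a variant of the diagonal scaling in [1].

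**Lemma 3.1.** *If a feedforward ReLU rule $\hat y$ has depth at most $h$ and gain at most $G$, then $\kappa^h\hat y/G\in\mathcal M_\kappa$.*

*Proof.* See Appendix A.

### 3.2. A tree whose active layers depend on the input

We use layers that have two modes. An idle layer copies a bit, which costs only the factor $\kappa$ in amplitude. An active layer combines two random shares of a bit, which costs a further factor $4$. The input decides which layers are active, so a fixed set of features has to serve many different choices.

**The distribution.** Fix integers $1\le k\le H$ and a complete 4-ary tree with leaves at height $0$ and root at height $H$. Draw a uniform $k$-subset $I\subseteq[H]$ and an independent uniform bit $v_*\in\{0,1\}$ for the root. A node at height $t$ with bit $v$ passes bits to its children as follows.

- If $t\notin I$, all four children receive $v$.
- If $t\in I$, draw a fresh uniform bit $s$ and put $s'=s\oplus v$. The children receive $(v_1,v_2,v_3,v_4)=(s,\,1-s',\,1-s,\,s')$. Then $v=v_1v_2+v_3v_4$.

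The Boolean inputs are the $4^H$ leaf bits and the control bits $e_{t,j}$, for $t\in[H]$ and $0\le j<k$. Here $e_{t,j}=1$ exactly when $t$ is the $(j+1)$-th smallest element of $I$.

**The model.** The signal of a leaf is its bit. A node at height $t$ whose children have signals $X_1,\dots,X_4$ has signal

$$X=\tfrac12\Big(\tfrac{X_1+X_2}{2}-\theta_t\Big)_++\tfrac12\Big(\tfrac{X_3+X_4}{2}-\theta_t\Big)_+,\qquad \theta_t=\tfrac12\sum_{j}4^{-j}e_{t,j}. \tag{3.1}$$

By induction, $X=4^{-|I\cap[t]|}v$. Indeed, $\theta_t=0$ in an idle layer. In an active layer with incoming amplitude $a$ we have $\theta_t=a/2$, so $X=\frac a4(v_1v_2+v_3v_4)$.

The root signal is therefore $4^{-k}v_*$. The model has depth $H$. Its gain is at most $H+1$, since each layer averages the previous one and adds control weights of total size less than one.

**Theorem 3.2 (Feature selection).** *Let $T$ be a set of at most $\frac12\binom Hk$ leaves. Every estimator of $v_*$ based on $I$, the bits in $T$, and independent randomness has mean squared error at least $1/8$.*

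*Proof.* See Appendix B.

### 3.3. From features to linear measurements

A single real number can encode all the leaf bits, so Theorem 3.2 does not yet bound the order. To prevent this, we replace each Boolean input by $q=2H+10$ noisy signs, and let the model recover the bit as their parity.

**Theorem 3.3 (Linear measurements).** *Let*

$$\lambda=\frac{\kappa^{H+2}\,4^{-k}}{16q^2(H+1)} .$$

*Then $R(\kappa,\lambda/3)>\binom Hk/(350q)$.*

*Proof.* See Appendix C.

Optimizing over $k$ leads to equation (2.1).

## 4. Building a Reduced Model

Multilevel sampling can evaluate $J$ nested expectations over the walks defined below at a cost of $\eta^{-O(J)}$ times a power of $1/\varepsilon$. Our task is thus to approximate the equilibrium with few nested expectations.

### 4.1. Signed random walks

Fix a model in $\mathcal M_\kappa$ and an input $u\in[-1,1]^p$. Put $b=Bu+\beta$. Let $x$ be the equilibrium for $u$, and $x^0$ the equilibrium for the input $0$. We write $f(i)$ for the $i$-th entry of a vector $f$.

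A walk at state $i_t=i$ moves to $i_{t+1}=j$ with probability $|A_{ij}|$ and records the sign $\sigma_{t+1}=\operatorname{sgn}A_{ij}$. With the remaining probability it moves, with sign $+1$, to a terminal state at which every vector is defined to be zero. Let $\tau$ be the time at which this happens. Then $\mathbb P(\tau>t)\le\kappa^t$, so

$$\mathbb E\tau\le1/\eta,\qquad \mathbb E\tau^2\le2/\eta^2 .$$

The law of the walk does not depend on $u$. For $f\in\mathbb R^n$, the increments

$$\Delta^f_{t+1}=\sigma_{t+1}f(i_{t+1})-(Af)(i_t)$$

have mean zero given the history $\mathcal F_t$ of the walk up to time $t$.

### 4.2. A pathwise iteration

Set $\delta=10^{-6}$. Take a scale $\rho>0$, a center $c\in\mathbb R^n$ and a control variate $w\in\mathbb R^n$. Along a walk, set $Y_\tau=0$ and compute backwards

$$Y_t=\operatorname{proj}_{[c(i_t)-2\rho,\ c(i_t)+2\rho]}\ \max\big\{\sigma_{t+1}Y_{t+1}-\Delta^w_{t+1}+b(i_t),\ -\delta\rho\big\}. \tag{4.1}$$

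Define $\mathcal T_{c,\rho}(w)\in\mathbb R^n$ by $\mathcal T_{c,\rho}(w)(i)=\mathbb E[Y_0\mid i_0=i]$.

To see the idea, suppose that $w=x$, $\delta=0$ and $c$ is close to $x$. Then (4.1) returns $Y_t=x(i_t)$ on every walk. The small relaxation $\delta\rho$ of the ReLU is what keeps the update under control when $w\neq x$.

Let $\gamma=\delta/69$, and let $m_0$ be the least integer with $(1-\gamma/2)^{m_0}\le\delta$. A *stage* consists of the following steps.

1. Repeat $m_0$ times: $w\leftarrow(1-\gamma)w+\gamma\,\mathcal T_{c,\rho}(w)$.
2. Set $c\leftarrow\mathcal T_{c,\rho}(w)$, and then $\rho\leftarrow\rho/2$.

**Theorem 4.1 (Convergence rate independent of $\kappa$).** *Start from $c=w=x^0$ and $\rho=\eta^{-2}$. After $s$ stages, $\|c-x\|_\infty\le2^{-s}\eta^{-2}$.*

*Proof.* See Appendix D.

### 4.3. Sampling the iteration

Once the walk is fixed, (4.1) uses only sums, maxima and minima. It is therefore a ReLU network of size $O(\tau)$. We replace every expectation by a multilevel sample average and then freeze the samples. The result is a feedforward ReLU model, and Appendix E shows that it has the size claimed in Theorem 2.2(b).

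### 4.4. Other activation maps

**Corollary 4.2.** *Replace the ReLU in (1.1) by a componentwise Lipschitz activation $\phi$ whose derivative takes values in $[0,1]$ and has intervals as superlevel sets. Under the same norm constraints, the bound of Theorem 2.2(b) holds with another absolute constant. The reduced model still uses the ReLU.*

*Proof.* See Appendix F.

This covers the leaky ReLU, tanh and the sigmoid. We do not claim a matching lower bound for them.

**Remark 4.3 (Max-pooling).** The upper bound fails for max-pooling activations under the same row-sum constraints. For $s,s'\in\{\pm1\}$ we have $ss'=\max\{-\max(s,s'),-\max(-s,-s')\}$. Hence $2k$ pooling layers with weights $\pm\kappa$ compute $\kappa^{2k}u_1\cdots u_{2^k}$ on sign vectors. Under the uniform distribution, a predictor that omits one feature has error at least $\kappa^{2k}$. The exponent for feature selection is then at least $1/(2\log(1/\kappa))$, which is of order $1/\eta$.

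## 5. Prior Work

### 5.1. In implicit models

The model class, its norm constraints and the sparsity penalties come from [1]. That paper bounds the effect of a given perturbation of $A$, but does not bound the size of an accurate reduced model. State reduction for recurrent equilibrium networks is studied in [2].

### 5.2. In compression of norm-bounded networks

Sparsification by sampling goes back to Maurey and, for neural networks, to Barron [3]. Barron and Klusowski [4] sample paths in deep networks, with an error that also depends on the depth and on how the weight is spread within layers. E and Wojtowytsch [5] obtain bounds free of the original widths, with an exponent proportional to the depth.

Rademacher complexity bounds [6, 7, 8] control the statistical size of such classes. They do not say that each member is close to a small model. We know of no earlier lower bound that makes the exponent diverge as $\kappa\to1$.

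### 5.3. In nested simulation and optimal stopping

Appendix E uses multilevel Monte Carlo [9] in the recursive form of multilevel Picard methods [10]; see [11] for a fixed number of nested expectations. The closest upper bound is that of Beck, Jentzen, Kleinberg and Kruse [12], who solve contractive Bellman equations at a cost polynomial in $1/\varepsilon$. Their scheme spends one level per fixed-point iteration, so the exponent it yields is at least of order $1/\eta$. Theorem 4.1 is what brings this down to $\log(1/\eta)$ for ReLU models.

For $A\ge0$, equation (1.1) is an optimal stopping problem. Subtracting a martingale and solving along each path is the dual method of Rogers [13] and of Haugh and Kogan [14]. Iterated versions appear in [15, 16, 17]. In particular, Goldberg and Chen [17] obtain error $O(1/J)$ from $J$ nested levels for bounded rewards, whatever the horizon. Our damped and rescaled iteration converges geometrically and allows weights of both signs. The comparison with a reflected process in Appendix D is borrowed from the theory of truncated variation [18].

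### 5.4. In lower-bound techniques

Sharing a secret along a formula is due to Benaloh and Leichter [19]. The counting in Appendix B follows Pajor's proof of the Sauer–Shelah lemma [20], and is related to lower bounds for universal trees [21]. The second-moment calculation in Appendix C is a standard tool in Gaussian testing [22].

## 6. Concluding Remarks

Theorem 2.2 determines the exponent up to an absolute factor. It leaves open its exact value, and whether it exceeds $2$ for every $\kappa>0$.

Our reduced models can be rescaled to satisfy $\|A\|_\infty\le\kappa$, but we then have no useful bound on $B$ and $C$. We do not know whether the same exponent is attainable inside $\mathcal M_\kappa$, or for arbitrary componentwise non-expansive activations.

## Appendix A. Proof of Lemma 3.1

Let $s=\sum_{j\ge0}(|A|/\kappa)^j|B|\mathbf 1$. The sum is finite, and $s=|A|s/\kappa+|B|\mathbf 1$. States with $s_i=0$ are constant, so we absorb them into the biases.

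Replace each remaining state $x_i$ by $x_i/s_i$, using the positive homogeneity of the ReLU. The new absolute row sums of $A$ and $B$ are $(|A|s)_i/s_i\le\kappa$ and $(|B|\mathbf 1)_i/s_i\le1$. The new $C$ has norm $|C|s\le\kappa^{-h}G$, and $\|D\|_\infty\le G$. Multiplying the output by $\kappa^h/G$ finishes the proof. ∎

## Appendix B. Proof of Theorem 3.2

To each node at height $t$ we attach a family $\mathcal G$ of subsets of $[t]$. For a leaf, $\mathcal G=\{\emptyset\}$ if the leaf is in $T$, and $\mathcal G$ is empty otherwise. For an inner node whose children have families $\mathcal G_1,\dots,\mathcal G_4$, put $\mathcal E=\mathcal G_1\cup\mathcal G_3$, $\mathcal E'=\mathcal G_2\cup\mathcal G_4$, and

$$\mathcal G=(\mathcal E\cup\mathcal E')\ \cup\ \{J\cup\{t\}:J\in\mathcal E\cap\mathcal E'\}.$$

Then $|\mathcal G|=|\mathcal E|+|\mathcal E'|\le\sum_j|\mathcal G_j|$. So the family of the root has at most $|T|$ members.

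Now fix $I$. Call a node *hidden* if the conditional law of the bits of $T$ in its subtree, given its own bit, does not depend on that bit. We claim that a node at height $t$ is hidden whenever $I\cap[t]\notin\mathcal G$.

This is clear for leaves. For an inner node, put $J=I\cap[t-1]$, and note that the four subtrees are independent given the bits of the four children.

- If $t\notin I$, then $J\notin\mathcal E\cup\mathcal E'$. All four children are hidden, hence so is the node.
- If $t\in I$, then $J\notin\mathcal E'$ or $J\notin\mathcal E$. In the first case children 2 and 4 are hidden, so the law of the observed bits depends on $(s,s')$ only through $s$. In the second case it depends only on $s'$. Each of $s$ and $s'$ is uniform given $v$, so the node is hidden.

With probability at least $1/2$, the set $I$ lies outside the family of the root. For such $I$, the bit $v_*$ is uniform given the observations, and the conditional mean squared error is at least $1/4$. ∎

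## Appendix C. Proofs of Theorem 3.3 and Theorem 2.2(a)

**Encoding.** The tree has $P=4^H+Hk\le2\cdot4^H$ Boolean inputs $z_1,\dots,z_P$. Our choice of $q$ gives $P2^{1-q}\le2^{-8}$.

Given these inputs, draw independent blocks $\xi_h\in\{\pm1\}^q$, $h\in[P]$. Block $h$ is uniform among the sign vectors whose number of positive entries equals $z_h$ modulo 2. Let $\xi$ be the concatenation of the blocks, and put

$$U=\xi+\nu g,\qquad \nu^2=\frac1{16q},$$

where $g$ is an independent standard Gaussian vector in $\mathbb R^{Pq}$. The event $E=\{\|\nu g\|_\infty\le1/2\}$ fails with probability at most $2Pq\,e^{-2q}\le P2^{1-q}\le2^{-8}$. Let $\mu$ be the law of $u=U/2$ given $E$. It is supported in the cube.

**Decoding.** On $E$, the quantity $(4u_j)_+-(4u_j-1)_+$ is the indicator that the $j$-th sign is positive. If $a$ is the sum of these indicators over a block, its parity is

$$a_++2\sum_{j=1}^{q-1}(-1)^j(a-j)_+ .$$

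This recovers $z_h$ with depth 2 and gain at most $16q^2$. Composing with (3.1) and applying Lemma 3.1, we obtain a rule in $\mathcal M_\kappa$ whose output on $E$ is $\lambda v_*$.

**Heavy and light blocks.** Let $Q$ have $r\le\binom Hk/(350q)$ rows, and let $\Pi$ be the orthogonal projection on its row space. Then $Qu$ is a function of $\Pi U$.

Call block $h$ *heavy* if the corresponding diagonal block of $\Pi$ has trace greater than $\nu^2/(4e)$, and *light* otherwise. Since $\operatorname{Tr}\Pi\le r$, there are at most $64e\,qr\le\frac12\binom Hk$ heavy blocks.

Fix a light block. For a sign vector $\omega\in\{\pm1\}^q$ placed in that block and padded with zeros, put $a_\omega=\Pi\omega/\nu$. The trace of a positive semidefinite matrix bounds its operator norm, so $\|a_\omega\|_2^2\le q/(4e)$.

Let $\chi(\omega)=\prod_j\omega_j$. Let $d_{\rm TV}$ be the total variation distance between the two laws of $a_\omega+\Pi g$ in which $\omega$ is uniform subject to $\chi(\omega)=1$ and to $\chi(\omega)=-1$. Below, $\omega$ and $\omega'$ are independent and uniform on all of $\{\pm1\}^q$. Taking densities with respect to the law of $\Pi g$ and using the Cauchy–Schwarz inequality,

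$$d_{\rm TV}^2=\Big(\mathbb E_g\big|\mathbb E_\omega\,\chi(\omega)e^{\langle a_\omega,g\rangle-\|a_\omega\|_2^2/2}\big|\Big)^2\le\mathbb E_{\omega,\omega'}\,\chi(\omega)\chi(\omega')\,e^{\langle a_\omega,a_{\omega'}\rangle}.$$

Expand the last exponential. The term of order $m$ has degree at most $m$ in $\omega$, so it is orthogonal to $\chi$ when $m<q$. Using $m!\ge(m/e)^m$, we get

$$d_{\rm TV}^2\le\sum_{m\ge q}\frac{(q/(4e))^m}{m!}\le\sum_{m\ge q}4^{-m},\qquad\text{so}\qquad d_{\rm TV}\le2^{1-q}.$$

**Removing the light blocks.** Condition on $I$ and on all bits in the tree. One light block at a time, encode $0$ in place of $z_h$. The other blocks add an independent shift to $\Pi U$, so each replacement changes its law by at most $2^{1-q}$ in total variation. Dropping the conditioning on $E$ and then making all these replacements changes the joint law of $(v_*,\Pi U)$ by at most $2^{-7}$.

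Under the modified law, $\Pi U$ is a function of $I$, of the heavy leaf bits, and of independent randomness. So Theorem 3.2 applies. Estimators of $v_*$ may be taken with values in $[0,1]$, so the squared loss is at most one. Under the original law, their mean squared error is therefore at least $1/8-2^{-7}>1/9$. Thus no function of $Qu$ is a $(\lambda/3)$-approximation. This proves Theorem 3.3.

**Choice of $H$ and $k$.** For large $H$, take $k=\lfloor(H+1)/(1+4^\alpha)\rfloor$. This gives the largest term in the binomial expansion of $(1+4^{-\alpha})^H$, which equals $\kappa^{-\alpha H}$ by (2.1). Hence

$$\binom Hk\ge\frac{(\kappa^H4^{-k})^{-\alpha}}{H+1}.$$

As $H$ increases, $\lambda$ decreases to zero, and consecutive values have bounded ratio. For small $\varepsilon$, take the largest $H$ with $\lambda/3\ge\varepsilon$. Then $H=O_\kappa(\log(1/\varepsilon))$ and $\kappa^H4^{-k}=O(\varepsilon H^3)$. Theorem 3.3 gives $R(\kappa,\varepsilon)=\Omega_\kappa(\varepsilon^{-\alpha}H^{-3\alpha-2})$.

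Finally, let $\alpha_0=\frac14\log(1/\eta)$. We have $\log(1+t)\ge t$ on $[0,1]$, and $\log(1/\kappa)\le2\eta$ for $\eta\le1/2$. Therefore

$$\log(1+4^{-\alpha_0})\ge\sqrt\eta\ge2\alpha_0\eta\ge\alpha_0\log(1/\kappa).$$

So the left side of (2.1) is at least one at $\alpha_0$. It is decreasing in the exponent, whence $\alpha\ge\alpha_0$. ∎

## Appendix D. Proof of Theorem 4.1

Let $\psi=x-Ax-b$. Then $\psi\ge0$, and $\psi(i)>0$ implies $x(i)=0$. Along a walk, write $\psi_t=\psi(i_t)$ and define weights

$$W_0=1,\qquad W_{t+1}=\frac{W_t}{1+\psi_t/(3\rho)}.$$

Note that $W_{t+1}$ is $\mathcal F_t$-measurable. For walks started at $i$, define the semi-inner product

$$\langle f,g\rangle_{i,\rho}=\mathbb E\sum_{t<\tau}W_{t+1}\Delta^f_{t+1}\Delta^g_{t+1},$$

with seminorm $\|\cdot\|_{i,\rho}$. Decreasing $\rho$ cannot increase this seminorm. These objects are used only in the analysis. All sums below run over $t<\tau$. They are integrable because their terms are bounded and $\mathbb E\tau<\infty$.

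**Lemma D.1.** *Assume that $\|c-x\|_\infty\le\rho$. Let $f=w-x$ and $g=\mathcal T_{c,\rho}(w)-x$. For every $i$,*

$$g(i)^2+2\langle f,g\rangle_{i,\rho}\le\|f\|_{i,\rho}^2+7\delta\rho^2, \tag{D.1}$$

$$\|g\|_{i,\rho}^2\le69\rho^2+\frac3\delta\|f\|_{i,\rho}^2. \tag{D.2}$$

*Proof.* Dividing $x,b,c,w$ by $\rho$, we may assume that $\rho=1$. We drop the subscripts $i,\rho$. The weights satisfy

$$W_{t+1}\psi_t=3(W_t-W_{t+1}),\qquad\text{so}\qquad\sum W_{t+1}\psi_t\le3. \tag{D.3}$$

Summation by parts shows that

$$\sum W_{t+1}(a_{t+1}-a_t)\le\bar a\qquad\text{whenever }0\le a_t\le\bar a\text{ for all }t\le\tau. \tag{D.4}$$

Put $y_t=Y_t-x(i_t)$ and $\zeta_t=\sigma_{t+1}y_{t+1}-\Delta^f_{t+1}$. Then $y_\tau=0$, and (4.1) becomes

$$y_t=\operatorname{proj}_{[l_t,h_t]}(\zeta_t-\psi_t),$$

where

$$l_t=\max\{-\delta-x(i_t),\ c(i_t)-x(i_t)-2\}\in[-3,-\delta],\qquad h_t=c(i_t)-x(i_t)+2\in[1,3].$$

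In particular $|y_t|\le3$ and $\|g\|_\infty\le3$. If $\psi_t>0$, then $l_t=-\delta$. By the Markov property,

$$\mathbb E[y_t\mid\mathcal F_t]=g(i_t),\qquad\mathbb E[\zeta_t\mid\mathcal F_t]=(Ag)(i_t). \tag{D.5}$$

*Proof of (D.1).* We first check that

$$W_ty_t^2\le W_{t+1}\zeta_t^2+7\delta(W_t-W_{t+1}). \tag{D.6}$$

- If $\psi_t=0$, then $W_{t+1}=W_t$ and $|y_t|\le|\zeta_t|$.
- If $\psi_t>0$ and $y_t>0$, then $\zeta_t\ge y_t+\psi_t\ge y_t(1+\psi_t/3)$. Hence $W_{t+1}\zeta_t^2\ge W_ty_t^2$.
- If $\psi_t>0$ and $y_t\le0$, then $|y_t|\le\delta$ and $|y_t|\le|\zeta_t|+\psi_t$. These give $y_t^2\le\zeta_t^2+2\delta\psi_t$. By (D.3), $W_{t+1}y_t^2\le W_{t+1}\zeta_t^2+6\delta(W_t-W_{t+1})$. Adding $(W_t-W_{t+1})y_t^2\le\delta(W_t-W_{t+1})$ gives (D.6).

Now expand $\zeta_t^2$ in (D.6) and sum over $t$. The terms $W_ty_t^2$ telescope, leaving

$$y_0^2\le\sum W_{t+1}\big((\Delta^f_{t+1})^2-2\sigma_{t+1}y_{t+1}\Delta^f_{t+1}\big)+7\delta .$$

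Take expectations. In the cross term, (D.5) lets us replace $y_{t+1}$ by $g(i_{t+1})$. Since $\Delta^f_{t+1}$ has conditional mean zero, we may then replace $\sigma_{t+1}g(i_{t+1})$ by $\Delta^g_{t+1}$. Together with $g(i)^2\le\mathbb Ey_0^2$, this proves (D.1).

*Proof of (D.2).* By the formula for a conditional variance,

$$\|g\|^2=\mathbb E\sum W_{t+1}\big(g(i_{t+1})^2-g(i_t)^2\big)+\mathbb E\sum W_{t+1}\big(g(i_t)^2-(Ag)(i_t)^2\big).$$

The first sum is at most $9$ by (D.4). In the second we use $|g+Ag|\le6$ and (D.5). This yields

$$\|g\|^2\le9+6\,\mathbb E\sum W_{t+1}|y_t-\zeta_t|. \tag{D.7}$$

The process $y_t$ depends on the future of the walk, so we compare it with an adapted one. Set $v_0=0$ and

$$v_{t+1}=\operatorname{proj}_{[-\delta,\delta]}\big(\sigma_{t+1}(v_t+\Delta^f_{t+1})\big).$$

Let $r_{t+1}\ge0$ be the distance moved by this projection. Then $v_{t+1}^2+2\delta r_{t+1}\le(v_t+\Delta^f_{t+1})^2$. Multiply by $W_{t+1}$, sum, and take expectations. The cross terms vanish, and

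$$\sum W_{t+1}(v_t^2-v_{t+1}^2)\le\sum(W_tv_t^2-W_{t+1}v_{t+1}^2)\le0.$$

Therefore

$$\mathbb E\sum W_{t+1}r_{t+1}\le\frac{\|f\|^2}{2\delta}. \tag{D.8}$$

Let $a_t=|y_t-v_t|\le4$. Since $v_t\in[l_t,h_t]$, the point $y_t$ lies between $v_t$ and $\zeta_t-\psi_t$. Hence

$$|\zeta_t-\psi_t-y_t|+a_t=|\zeta_t-\psi_t-v_t|\le\psi_t+\big|y_{t+1}-\sigma_{t+1}(v_t+\Delta^f_{t+1})\big|\le\psi_t+a_{t+1}+r_{t+1}.$$

It follows that $|y_t-\zeta_t|\le2\psi_t+(a_{t+1}-a_t)+r_{t+1}$. By (D.3), (D.4) and (D.8), the expectation in (D.7) is at most $10+\|f\|^2/(2\delta)$. This proves (D.2). ∎

**The invariant.** We show that at the start of each stage,

$$\|c-x\|_\infty\le\rho,\qquad\max_i\|w-x\|_{i,\rho}\le\rho. \tag{D.9}$$

Initially $\|x^0-x\|_\infty\le\kappa\|x^0-x\|_\infty+1$, so $\|x^0-x\|_\infty\le1/\eta$. Also $\|x^0-x\|_{i,\rho}^2\le\eta^{-2}\,\mathbb E\tau\le\eta^{-3}$. Thus (D.9) holds with $\rho=\eta^{-2}$.

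Assume (D.9), normalize $\rho=1$, and fix $i$. By Lemma D.1 and $\gamma=\delta/69$, one damped step gives

$$\begin{aligned}\|(1-\gamma)f+\gamma g\|^2&\le(1-\gamma)^2\|f\|^2+\gamma(1-\gamma)(\|f\|^2+7\delta)+\gamma^2\big(69+3\|f\|^2/\delta\big)\\&\le(1-\gamma/2)\|f\|^2+8\gamma\delta .\end{aligned}$$

After $m_0$ steps, $\|f\|^2\le17\delta<1/4$. For the last application of $\mathcal T_{c,\rho}$ in the stage, (D.2) gives $\|g\|^2\le120$. Then (D.1) and the Cauchy–Schwarz inequality give

$$g(i)^2\le24\delta+2\sqrt{17\cdot120\,\delta}<1/4 .$$

These bounds hold for every $i$. Halving $\rho$ does not increase the seminorm, so (D.9) holds at the start of the next stage. ∎

## Appendix E. Proof of Theorem 2.2(b)

A *circuit* here is made of ReLU gates and affine gates with at most two inputs. By storing each signal as the difference of its positive and negative parts, we turn a circuit into a feedforward ReLU model with $O(1)$ states and nonzero weights per gate.

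**Rounds.** Run enough stages to ensure that $\|c-x\|_\infty\le\varepsilon/4$ for all $u$ in the cube. Keep at each state the vector

$$V(i)=\big(b(i),\ c(i),\ w(i),\ (Aw)(i)\big)\in\mathbb R^4 .$$

A *round* is an update of $w$, an update of $c$, or a refresh of the last coordinate by $(Aw)(i)=\mathbb E[\sigma_1w(i_1)\mid i_0=i]$. By Theorem 4.1, we need $J=O(\log(1/(\eta\varepsilon)))$ rounds, with an absolute implied constant. Each has the form

$$V^{j+1}(i)=\mathbb E\big[\Phi_j\big(V^j(i_0),\dots,V^j(i_{\tau-1})\big)\,\big|\,i_0=i\big].$$

The map $\Phi_j$ depends on the length and signs of the walk, but not on $u$. It is a circuit with $O(\tau)$ gates.

Changing the four entries at one position of the walk by at most $a$ changes $Y_0$ in (4.1) by at most $4a$. Consequently, for arbitrary arguments,

$$\|\Phi_j(Z_0,Z_1,\dots)-\Phi_j(Z_0',Z_1',\dots)\|_2\le8\sum_{t<\tau}\|Z_t-Z_t'\|_2 .$$

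Suppose that, given the walk, each argument has root-mean-square error at most $a$. By Minkowski's inequality and the bound on $\mathbb E\tau^2$, the output then has root-mean-square error at most $\Lambda a$, where $\Lambda=16/\eta$.

**Estimators.** For $l\ge0$ we define a random circuit $Z_{j,l}(i)$, with input $u$, that estimates $V^j(i)$.

- $Z_{j,0}(i)$ is a constant, namely the value of $V^j(i)$ for the input $0$.
- For $l\ge1$, $Z_{0,l}(i)$ is $V^0(i)$ with $(Bu)(i)$ replaced by an average of $4^l$ independent samples. A sample equals $\operatorname{sgn}(B_{ih})u_h$ with probability $|B_{ih}|$, and zero with the remaining probability.
- For $l\ge1$,

$$Z_{j+1,l}(i)=Z_{j+1,0}(i)+\sum_{m=1}^{l}\operatorname*{avg}_{16^{\,l-m}}\Big[\Phi_j\big((Z_{j,m}(i_t))_{t<\tau}\big)-\Phi_j\big((Z_{j,m-1}(i_t))_{t<\tau}\big)\Big].$$

The $m$-th average is over $16^{l-m}$ independent walks from $i$. The two terms in a bracket share their walk, and every occurrence of $Z$ is a fresh copy. None of the random choices depends on $u$.

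**Error.** Let $E_{j,l}$ be the supremum over $i$ and $u$ of the root-mean-square error of $Z_{j,l}(i)$. Then $E_{0,l}\le2^{-l}$.

The expectation of $Z_{j+1,l}(i)$ telescopes to $\mathbb E\,\Phi_j((Z_{j,l}(i_t))_{t<\tau})$, including when $l=0$. Bounding the bias and then the standard deviation of each average,

$$E_{j+1,l}\le\Lambda E_{j,l}+\Lambda\sum_{m=1}^l4^{m-l}(E_{j,m}+E_{j,m-1}).$$

By induction, $E_{j,l}\le(7\Lambda)^j2^{-l}$.

**Size.** Let $G_{j,l}$ be the largest expected number of gates of $Z_{j,l}(i)$. For an absolute constant $K_0\ge1$, we have $G_{0,l}\le K_04^l$ and

$$G_{j+1,l}\le1+\eta^{-1}\sum_{m=1}^l16^{\,l-m}\,(K_0+G_{j,m}+G_{j,m-1}).$$

By induction, $G_{j,l}\le K_0(7/\eta)^j32^l$.

Choose $l=\lceil\log(4(7\Lambda)^J/\varepsilon)\rceil$. The second coordinate of $Z_{J,l}(i)$ then estimates $x(i)$ with root-mean-square error at most $\varepsilon/2$. Since $\eta\le1/2$, its expected size is $\eta^{-O(J)}\varepsilon^{-5}$.

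**Output.** Write $\hat y(u)=d+Cx^0+C(x-x^0)+Du$. Estimate each of the last two terms by $M=\lceil16/(\eta\varepsilon)^2\rceil$ samples, drawn from $|C|$ and $|D|$ as above. Since $\|x-x^0\|_\infty\le1/\eta$, each estimate has root-mean-square error at most $\varepsilon/4$. Replacing the sampled values $x(i)$ by their estimators adds at most $\varepsilon/2$.

We now have a random circuit with mean squared error at most $\varepsilon^2$ at every $u$ in the cube. Its expected size is

$$M\,\eta^{-O(J)}\varepsilon^{-5}=(\eta\varepsilon)^{-O(\log(1/\eta))}.$$

Integrate the error over $\mu$. By Markov's inequality, the squared $L^2(\mu)$ error exceeds $4\varepsilon^2$ with probability at most $1/4$, and the size exceeds twice its mean with probability at most $1/2$. Some realization avoids both events. Running the argument with $\varepsilon/2$ in place of $\varepsilon$ completes the proof. ∎

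## Appendix F. Proof of Corollary 4.2

For $j\in[M]$, let $J_j$ be the closure of $\{\phi'\ge j/M\}\cap[-M,M]$, or a single point if that set is empty. Define

$$\phi_M(z)=\phi(0)+\frac1M\sum_{j=1}^M\big(\operatorname{proj}_{J_j}(z)-\operatorname{proj}_{J_j}(0)\big).$$

This map is non-expansive, and $|\phi_M(z)-\phi(z)|\le|z|/M$ for $|z|\le M$. The pre-activations of a fixed model are bounded on the cube. By contraction, replacing $\phi$ by $\phi_M$ therefore changes its output by at most $\varepsilon/2$ when $M$ is large.

Next, write each projection with two ReLU states in series:

$$\operatorname{proj}_{[l,h]}(z)=h-x'',\qquad x''=(h-l-x')_+,\qquad x'=(z-l)_+ .$$

In the resulting state matrix, the rows of the states $x'$ have absolute sum at most $\kappa$ and involve only states $x''$. The rows of the states $x''$ have absolute sum one and involve only states $x'$.

Multiply every state $x''$ by $\sqrt\kappa$. All these row sums become at most $\sqrt\kappa$, the norm of $B$ is unchanged, and $\|C\|_\infty\le1/\sqrt\kappa$. Hence $\sqrt\kappa$ times the output belongs to $\mathcal M_{\sqrt\kappa}$.

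Apply Theorem 2.2(b) to it with accuracy $\varepsilon\sqrt\kappa/2$. The bound does not depend on $M$, and $1-\sqrt\kappa\ge\eta/2$, which gives the claim. ∎
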